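# Saturated linear gains that tolerate arbitrary timing errors in reference-spreading control of an inverted pendulum walker

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hybrid linear inverted pendulum of Bertollo, Lunardi, Del Prete and Zaccarian, where steps are triggered by the center of mass position and a saturated linear feedback tracks a timer-driven reference. We let the timer take any real value and ask which gains bring the robot back on schedule, however early or late it is. We assume that consecutive footprints do not overlap longitudinally. Recovery from every timing error and from every state that can occur in a completed step holds if and only if the feedback acts on the capture point error alone, with gain at least one. The condition is the same for every gait and every such foot size. It is never met by the existing convex design, whose gains all make a sufficiently early robot fall backward. For gains at a small distance $|\beta|$ from a capture point gain larger than one, we prove that the timing error tolerated on a compact set of such states containing the gait is $\omega^{-1}\ln(1/|\beta|)+O(1)$, where $\omega$ is the pendulum frequency.

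## 1 Introduction

The linear inverted pendulum model (LIPM) [2] describes the center of mass of a walking robot, with the center of pressure as a bounded input. Step times are usually prescribed or optimized. Bertollo, Lunardi, Del Prete and Zaccarian [1] instead let the robot change foot when its center of mass reaches a given position. They handle the resulting mismatch between planned and actual step times by reference spreading: the nominal step is continued beyond its endpoints and evaluated at a timer. Their controller is a saturated linear feedback, tuned through linear matrix inequalities (LMIs). They prove local asymptotic stability with an ellipsoidal estimate of the basin of attraction. They consider timing errors larger than one step unlikely to be recoverable, and they leave open from which states solutions are complete.

Other stability results for reference spreading [4, 5], and for tracking a timed walking motion [6], are also local. Global tracking results for hybrid systems are obtained in [7, 8], with different error functions and without a prescribed input bound.

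A second line of work concerns the capture point [9, 10], the unstable coordinate of the LIPM. Capture point feedback is a standard tool [11, 12], and Sugihara [13] showed that it maximizes the region from which a standing robot is stabilized under saturation. Khadiv et al. [14] keep every viable state viable by optimizing the location and time of the next step, without returning to a fixed schedule. These results do not cover the model of [1]. There, each jump feeds the speed error into the capture point error, so the latter has no dynamics of its own. It may also exceed the foot size by any amount, and it then grows throughout the step.

In this paper we keep the controller structure of [1] and ask which gains $K=[k_1\ \ k_2]$ tolerate every timing error. For non-overlapping footprints, we prove three results.

- Recovery from every timing error and every state that can occur in a completed step holds if and only if $k_1=\omega k_2\ge1$. With such a gain, a solution from an arbitrary state converges exactly when it changes foot at least twice (Theorem 1).
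- No gain satisfying the LMIs of [1] has this property (Corollary 1).
- Near a gain with $k_1=\omega k_2>1$, the tolerated timing error diverges logarithmically in $|k_1-\omega k_2|$, with leading constant $1/\omega$ (Theorem 2).

The feedback law singled out by these results is the known one of [11, 13]. The contribution is the characterization and its proof, which uses two Lyapunov functions for the step-to-step dynamics. The first governs large errors and is a discrete analogue of the classical energy $\frac12\dot y^2+\bar u|y|$ of a double integrator under relay control. The second is polyhedral in suitable coordinates and governs errors up to the size of the foot.

Section 2 presents the model and its step-to-step dynamics. Section 3 derives necessary conditions on the gains, and Section 4 proves that they are sufficient. Section 5 treats nearby gains, and Section 6 revisits the example of [1].

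## 2 Hybrid model

### 2.1 Longitudinal dynamics and reference

Let $x=(x_p,x_v)$ be the position and velocity of the center of mass relative to the support foot. Let $r$ be the half-step length and $\mathcal X:=[-r,r]\times\mathbb R$. In the framework of [3], the model of [1] is

$$
\begin{aligned}
&\dot x_p=x_v,\quad \dot x_v=\omega^2(x_p-u),\quad \dot\tau=1, && x\in\mathcal X,\\
&x_p^+=-r,\quad x_v^+=x_v,\quad \tau^+=\tau-T, && x_p=r.
\end{aligned}\tag{1}
$$

We write the flow of $x$ as $\dot x=Ax+Bu$. An input is *admissible* if it is measurable and $|u|\le\bar u$, where $\bar u$ is the half-foot length. Throughout the paper we assume

$$0<\bar u\le r,\tag{2}$$

which says that consecutive footprints do not overlap longitudinally. A maximal solution that is not complete ends at $x_p=-r$, and we say that it *falls backward*.

Given a peak speed $\bar v>\omega r$, the reference and its period are

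$$x_r(\tau):=e^{A\tau}\begin{bmatrix}-r\\ \bar v\end{bmatrix},\qquad T:=\frac1\omega\ln\frac{\bar v+\omega r}{\bar v-\omega r}.$$

We call $x_r([0,T])$ the *nominal orbit*. The set to be stabilized is
$$\mathcal A:=\{(x_r(\tau),\tau):\tau\in[0,T]\}.$$

Our only change to the model is that $\tau$ ranges over $\mathbb R$, rather than over $[-T,2T]$. After $j$ jumps we have $\tau=\tau_0+t-jT$. Convergence to $\mathcal A$ therefore forces the $j$-th jump to occur at time $jT-\tau_0+o(1)$, so the robot must make up its entire delay or advance.

The feedback is

$$u=\operatorname{sat}(K\varepsilon),\qquad \varepsilon:=x-x_r(\tau),\qquad K=[k_1\ \ k_2],\tag{3}$$

where $\operatorname{sat}$ saturates at $\pm\bar u$. We set $\operatorname{dz}(y):=y-\operatorname{sat}(y)$. In [1], a term $\frac{\ell}{1-\ell}\operatorname{dz}(K\varepsilon)$ is added inside the saturation. The LMIs of [1] force $\ell<1$, and then this term does not change $u$.

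### 2.2 Capture point coordinates

Rescaling time by $\omega$ replaces $(\tau,T,x_v,\bar v,k_2)$ with $(\omega\tau,\omega T,x_v/\omega,\bar v/\omega,\omega k_2)$. We thus take $\omega=1$, and restore it only in the theorem statements and in Section 6. Define

$$a:=\bar v-r,\qquad b:=\bar v+r=ae^T,$$
$$p:=x_v+x_p,\qquad q:=x_v-x_p,\qquad \rho:=ae^{\tau},\qquad z:=p-\rho.$$

Here $p$ is the capture point, $\rho$ is its reference and $z$ is its error. The reference for $q$ is $be^{-\tau}$. A jump exchanges $p$ and $q$, while along flows

$$\dot p=p-u,\qquad \dot q=-q-u,\qquad \dot z=z-u,\qquad \dot x_p=p-x_p.\tag{4}$$

The feedback splits as

$$K\varepsilon=kz+\beta\,(be^{-\tau}-q),\qquad k:=\frac{k_1+k_2}2,\quad \beta:=\frac{k_1-k_2}2.\tag{5}$$

The relevant set of robot states is

$$\mathcal W:=\{x\in\mathcal X: x_v/\omega>|x_p|-\bar u\}=\{x\in\mathcal X:p>-\bar u,\ q>-\bar u\}.$$

Jumps map $\mathcal W$ into itself. By (2), $x_v>0$ at the points of $\mathcal W$ with $|x_p|=r$. Hence a solution in $\mathcal W$ can always flow from $x_p=-r$, and it must jump at $x_p=r$. Along any flow with an admissible input, (4) gives

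$$q(t)+\bar u\ge e^{-t}(q(0)+\bar u),\qquad |q(t)|\le\max\{|q(0)|,\bar u\}.\tag{6}$$

We call a flow *guarded* if its input is admissible and equals $\bar u\operatorname{sign}z$ whenever $|z|>\bar u$. If $\beta=0$ and $k\ge1$, all closed-loop flows are guarded.

**Lemma 1.**

(i) *Under any admissible input, $x\in\mathcal W$ between any two consecutive jumps.*

(ii) *A guarded flow from $\mathcal W\times\mathbb R$ stays in $\mathcal W\times\mathbb R$, reaches $x_p=r$ in finite time, and satisfies*

$$\operatorname{dz}(z(t))=e^t\operatorname{dz}(z(0)),\qquad p(t)+\bar u\ge e^t\min\{\rho(0),\,p(0)+\bar u\}.\tag{7}$$

**Proof:** (i) Suppose that $p\le-\bar u$ and $x_p<0$ at some time. By (4) both inequalities persist, so no further jump occurs. Hence $p>-\bar u$ right after the first of the two jumps, and at that time $q=p+2r>-\bar u$. By (6), $q>-\bar u$ persists. If $p\le-\bar u$ at a later time, then $x_p=(p-q)/2<0$, which excludes the second jump.

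(ii) The absolutely continuous function $y=\operatorname{dz}(z)$ satisfies $\dot y=y$ almost everywhere. This gives the identity in (7). The inequality follows from $p+\bar u\ge\rho+\min\{y,0\}$. By (6) and (7), the flow stays in $\mathcal W$ and $2x_p=p-q$ reaches $2r$ in finite time. $\square$

Time reversal, combined with $(x_p,x_v,u)\mapsto(-x_p,x_v,-u)$, preserves the flow equation of $x$ and exchanges $p$ and $q$. By (ii), each point of $\mathcal W$ therefore lies on an admissible flow from $x_p=-r$ to $x_p=r$. So $\mathcal W$ is exactly the set of states that can occur in a completed step.

### 2.3 Step-to-step error dynamics

A *step* is a flow in $\mathcal W$ with admissible input from $x=(-r,v)$ to $x=(r,v')$, followed by the jump. If its duration is $d$, the timer changes from $\tau$ to $\tau'=\tau+d-T$. Primes always denote values after a step. The pair $\chi=(v,\tau)$ belongs to $\Sigma:=(r-\bar u,\infty)\times\mathbb R$, and its nominal value is $\chi^*:=(\bar v,0)$.

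Let $\theta:=r/\bar v\in(0,1)$ and $\lambda:=e^{-T}=(1-\theta)/(1+\theta)$. We use the error coordinates

$$w:=v-\bar v,\qquad \eta:=\bar v(1-e^\tau),\qquad s:=w+(1+\theta)\eta.\tag{8}$$

Note that $\eta$ and $\tau$ have opposite signs. The number $s=v+r-be^\tau$ is the value of $z$ just before the jump that leads to $\chi$. Thus the flow of a step ends with $z=s'$, and it starts with $z$ equal to

$$z_0=w+(1-\theta)\eta=s-2\theta\eta=\lambda s+(1-\lambda)w.\tag{9}$$

For $m>r$ and $v>r-\bar u$, define

$$\Theta(m):=\ln\frac{m+r}{m-r},\qquad G(v):=\sqrt{v^2+4r\bar u},\qquad D(v):=\ln\frac{G(v)+r+\bar u}{v-r+\bar u}.\tag{10}$$

With $m=(v+G(v))/2$ we have $v=m-r\bar u/m$ and $G(v)=m+r\bar u/m$. Substituting gives $D(v)=\Theta(m)$. Hence $D$ decreases strictly from $+\infty$ to $0$. The speeds $v_\pm:=\bar v\pm\theta\bar u$ satisfy $G(v_-)=v_+$ and $D(v_-)=T$.

The images of $[v_-,v_+)$ under the positive and negative iterates of $G$ partition $(r-\bar u,\infty)$. There is thus a unique function $S$ on this interval with

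$$S=0\ \text{ on }[v_-,v_+],\qquad S(G(v))=S(v)+T-D(v).\tag{11}$$

By induction over these images, $S$ is continuous and nonnegative, nonincreasing for $v\le v_+$, and nondecreasing for $v\ge v_-$. Also, $S(v)\ge D(v)-T\to\infty$ as $v\downarrow r-\bar u$. For $v\ge v_+$, each increase of $v^2$ by $4r\bar u$ increases $S$ by at least $T-D(v_+)>0$. So there is a constant $c_S$ with

$$v\le c_S(1+S(v)).\tag{12}$$

The next two lemmas hold for any admissible input. They are proved in Appendices A and B.

**Lemma 2.** *Every step has the following properties.*

(i) *If $u\equiv-\bar u$, then $v'=G(v)$ and $d=D(v)$. If $u\equiv\bar u$, then $v=G(v')$ and $d=D(v')$.*

(ii) *$d\ge D(v')$. If $v'>r+\bar u$, then also $d\le D(G^{-1}(v'))$.*

(iii) *$S(v')-S(v)\le|d-T|$.*

**Lemma 3.** *For a step of duration $d$, define*

$$\gamma:=\tanh\frac d2,\qquad \mu:=\frac r\gamma,\qquad \hat z:=\frac1{e^d-1}\int_0^d e^tz(t)\,dt,$$

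*so that $d=\Theta(\mu)$. Then*

$$(1-\theta)\eta=\bar v-\mu+(1-\gamma)\hat z,\qquad (1+\theta)\eta'=\bar v-\mu+(1+\gamma)\hat z.\tag{13}$$

*If $|\hat z|\le\bar u$, there are numbers $\kappa,\kappa_1\in(0,1)$, depending on the step, with*

$$\eta'=\kappa\eta+(1-\kappa)\hat z,\qquad \eta'-\hat z=\kappa_1(\bar v-\mu).\tag{14}$$

## 3 Feedback gain selection

When the robot is very early, $\tau$ is very negative and the term $\beta be^{-\tau}$ dominates (5). The input then saturates regardless of what the robot does. This restricts the gains as follows.

**Proposition 1.** *Consider the closed loop (1), (3) under (2).*

(i) *There is a point $x^*$ of the nominal orbit and, for each bounded set of gains, a constant $c$ with the following property. Let $K$ be in this set, $\beta\ne0$ and $L\ge\ln(1/|\beta|)+c$. Then the solution from $(x^*,-L)$ falls backward if $\beta>0$, and has unbounded velocity if $\beta<0$.*

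(ii) *If $\beta=0$ and $k<1$, some solution from $\mathcal W\times\mathbb R$ falls backward.*

**Proof:** (i) Take $c$ large enough that $L\ge0$. The constants $c_1,c_2,c_3$ below are independent of $L$ and of the gain in the bounded set.

Let $h:=(p-\bar u)(q+\bar u)=x_v^2-(x_p-\bar u)^2$. On the nominal orbit $h=ab-\bar u^2+2\bar ux_p$, so we can choose $x^*$ on it with $h\notin4r\bar u\,\mathbb Z$.

Apply $u\equiv\bar u$ from $x^*$. Along flows, $p-\bar u$ is multiplied by $e^t$ and $q+\bar u$ by $e^{-t}$, so $h$ is constant. While $h>0$, we have $p>\bar u$, and the flow stays in $\mathcal W$ until a jump, which lowers $h$ by $4r\bar u$. After finitely many jumps $h<0$, so that $p<\bar u$. From then on $2x_p=p-q<2\bar u\le2r$ and $p\to-\infty$. The continuation of this last flow therefore has $x_p<-r$ at some time $t^*$.

Along this trajectory, for $t\le t^*$ and $\beta>0$, equation (5) gives
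$$K\varepsilon\ge\beta be^{L-t^*}-c_1.$$
For large $c$ the right-hand side exceeds $\bar u$. By uniqueness, the closed-loop solution follows this trajectory and falls backward.

Next apply $u\equiv-\bar u$ from $x^*$. Since $p+\bar u$ is multiplied by $e^t$ along flows, the solution stays in $\mathcal W$ and jumps infinitely often. By Lemma 2(i), $v_{j+1}^2=v_j^2+4r\bar u$ and the step durations tend to zero. Hence, between the $j$-th jump and the next,
$$\tau\le-L+c_2-jT/2,\qquad |p|,|q|\le c_2(1+j).$$
For $\beta<0$ we obtain
$$K\varepsilon\le c_3(1+j)-|\beta|\,b\,e^{L-c_2+jT/2}.$$
For large $c$ this is below $-\bar u$ for every $j\ge0$. So this trajectory is the closed-loop solution, and $v_j\to\infty$.

(ii) Start from $x=(0,-\bar u/2)\in\mathcal W$ and $\tau=-L$. Put $\alpha_0:=1-\max\{k,0\}>0$. For $z<0$ we have $\dot z\le\alpha_0z$, so $z(t)\le-\frac{\bar u}2e^{\alpha_0t}$. Let $y$ solve $\dot y=-y-\frac{\bar u}4e^{\alpha_0t}$ with $y(0)=0$, and choose $t^*$ with $y(t^*)<-r$. For large $L$ we have $\rho\le\bar u/4$ on $[0,t^*]$. Then $p\le-\frac{\bar u}4e^{\alpha_0t}$, and (4) gives $x_p\le y\le0$. The solution falls backward before $t^*$. $\square$

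The design in [1] has a decay parameter $\alpha$. Its LMIs imply

$$(\alpha I+A+BK)Q+Q(\alpha I+A+BK)^\top<0,\qquad Q>0,\tag{15}$$

and by [1, Proposition 2] they are feasible if and only if $\alpha>\omega$.

**Corollary 1.** *Assume (2). Every gain satisfying the LMIs of [1] has $k_1>\omega k_2$. With such a gain, a sufficiently early robot falls backward from the point $x^*$ of the nominal orbit.*

**Proof:** By (15), both roots of $\det(yI-A-BK)=y^2+k_2y+k_1-1$ have real part below $-\alpha<-1$. The polynomial is therefore positive at $y=-1$, where it equals $2\beta$. Apply Proposition 1(i). $\square$

## 4 Main stability result

We now show that the conditions $\beta=0$ and $k\ge1$ are also sufficient.

**Theorem 1.** *Let $0<\bar u\le r$ and $\bar v>\omega r$. For the closed loop (1), (3), the following are equivalent.*

(i) *$k_1=\omega k_2\ge1$.*

(ii) *The set $\mathcal A$ is asymptotically stable, and every maximal solution from $\mathcal W\times\mathbb R$ is complete and converges to $\mathcal A$.*

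(iii) *Every maximal solution from $\mathcal W\times\mathbb R$ is complete and has bounded velocity.*

*Under (i), a maximal solution from any point of $\mathcal X\times\mathbb R$ is complete and converges to $\mathcal A$ if and only if it jumps at least twice.*

The proof uses two functions on $\Sigma$:

$$V(\chi):=S(v)+|\tau|,\qquad N(\chi):=\max\{|w|,|s|,|\eta|\}.$$

The function $N$ vanishes only at $\chi^*$. For $0\le\delta<a$, the set $\Omega_\delta:=\{N\le\bar u+\delta\}$ is a compact subset of $\Sigma$, because $\bar v-\bar u-\delta>r-\bar u$ and $\bar u+\delta<\bar v$.

We first treat large errors. Here the only property of the input that we use is that the flows are guarded.

**Proposition 2.** *A guarded step with $N'>\bar u$ satisfies $V'\le V$. For every $\delta>0$, every infinite sequence of consecutive guarded steps visits $\Omega_\delta$.*

**Proof:** By (7), a guarded step is of one of three types:

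- *braking*, with $z>\bar u$ and $u=\bar u$ throughout;
- *accelerating*, with $z<-\bar u$ and $u=-\bar u$ throughout;
- *interior*, with $|z|\le\bar u$ throughout.

Since $\bar v-\bar u<v_-$ and $\bar v+\bar u>v_+$, the constant

$$c_0:=\min\{D(\bar v-\bar u)-T,\ \ T-D(G^{-1}(\bar v+\bar u))\}$$

is positive.

*Braking steps.* Lemma 2(i) and (11) give $S(v')-S(v)=d-T=\tau'-\tau$. Therefore

$$V'-V=2\max\{\tau',0\}-2\max\{\tau,0\}.\tag{16}$$

This is nonpositive if $\tau'\le0$. If $\tau'>0$, then $w'>s'>\bar u$ by (8). Lemma 2(ii) then gives $d<T$, so $\tau'<\tau$ and again $V'\le V$.

*Accelerating steps.* Here $S(v')-S(v)=\tau-\tau'$, so

$$V'-V=2\max\{-\tau',0\}-2\max\{-\tau,0\}.\tag{17}$$

If $\tau'<0$, then $w'<s'<-\bar u$, so $d>T$ and $\tau'>\tau$. Hence $V'\le V$ in all cases.

*Interior steps.* Suppose $N'\ge\bar u+\delta$ with $\delta>0$. Since $|s'|\le\bar u$ and $|\hat z|\le\bar u$, one of the following four cases occurs.

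- If $w'\ge\bar u+\delta$, then $\tau'>0$ by (8), and $d\le T-c_0$ by Lemma 2(ii).
- If $w'\le-\bar u-\delta$, then $\tau'<0$ and $d\ge T+c_0$, for the same reasons.
- If $\eta'\le-\bar u-\delta$, then $\tau'>0$, and $\mu\ge\bar v+\delta$ by (14).
- If $\eta'\ge\bar u+\delta$, then $\tau'<0$, and $\mu\le\bar v-\delta$ by (14).

Recall that $d=\Theta(\mu)$, that $T=\Theta(\bar v)$, and that $\Theta$ is strictly decreasing. In each case $\tau'$ and $d-T$ have opposite signs, and $|d-T|\ge c_\delta$ for a constant $c_\delta>0$ independent of the step. Thus

$$|\tau'|=|\tau|-|d-T|\le|\tau|-c_\delta.\tag{18}$$

Together with Lemma 2(iii), this gives $V'\le V$. The first claim is proved.

Now suppose that an infinite sequence of guarded steps avoids $\Omega_\delta$. Then $V$ is nonincreasing, so $v$ is bounded by (12). Split the sequence into maximal runs of steps of the same type. Braking and accelerating runs are finite, since each of their steps changes $v^2$ by $4r\bar u$ in a fixed direction. Interior runs are finite by (18). So infinitely many braking or accelerating steps directly follow a step of another type.

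Consider such a braking step. Its initial state has $s\le\bar u<z_0$. By (8) and (9),

$$\eta<0,\qquad \bar u<w\le\bar u+2|\eta|,\qquad \bar u-2|\eta|<s\le\bar u.$$

Thus $\bar u+\delta<N\le\bar u+2|\eta|$, which gives $\tau\ge\tau_\delta:=\ln(1+\delta/(2\bar v))$. Moreover $d=D(G^{-1}(v))\le T-c_0$. By (16),
$$V'-V\le-2\min\{\tau_\delta,c_0\}.$$

For such an accelerating step, $z_0<-\bar u\le s$. In the same way we get $\eta>\delta/2$ and $w<-\bar u$. Hence $\tau\le-\tau_\delta$ and $d=D(v)\ge T+c_0$, and (17) gives the same decrease.

So $V$ never increases and drops infinitely often by a fixed amount. This contradicts $V\ge0$. $\square$

Let now $\beta=0$ and $k\ge1$. By Lemma 1(ii), the closed loop defines a step map $P:\Sigma\to\Sigma$ with $P(\chi^*)=\chi^*$. It is continuous, because each step meets $x_p=r$ transversally.

**Proposition 3.** *Let $\beta=0$ and $k\ge1$. For $\chi\in\Omega_0\setminus\{\chi^*\}$,*
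$$N(P(\chi))\le N(\chi),\qquad N(P^2(\chi))<N(\chi).$$
*Moreover, the Jacobian of $P$ at $\chi^*$ has spectral radius less than one.*

**Proof:** Let $0<C\le\bar u$ and $N(\chi)\le C$. We claim that

$$|s'|\le|z_0|\le C,\qquad |\eta'|<C,\qquad |w'|<C.\tag{19}$$

By (9), $|z_0|\le C$. Along $\dot z=z-\operatorname{sat}(kz)$, the error keeps its sign and $|z|$ is nonincreasing. This proves the first part of (19), and it shows that $|\hat z|\le C$. The first identity in (13) then gives

$$\bar v-\mu<2C\le2r.\tag{20}$$

Subtracting the two identities in (13), and using (8) and (9), we get

$$w'=s'-(1-\theta)\eta-2\gamma\hat z=w-(z_0-s')-2\gamma\hat z.\tag{21}$$

Assume $z_0\ge0$, so that $u$ is nonincreasing along the step. Regard $z$ as a function of $y=e^t\in[1,e^d]$. Then $z_y=(z-u)/y$, and $z_{yy}=-u_y/y\ge0$ almost everywhere. So $z$ is convex in $y$. Since $\hat z$ is its mean value over $[1,e^d]$,

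$$0\le s'\le\hat z\le\tfrac12(z_0+s')\le z_0.\tag{22}$$

By (14), $\eta'$ is a strict convex combination of $\eta\in[-C,C]$ and $\hat z\in[0,C]$. Hence $|\eta'|=C$ would require $\eta=\hat z=C$. This is impossible, because $\hat z\le z_0\le C-2\theta\eta$ by (9).

If $z_0>0$, then (21) gives $w'<w\le C$. If $z_0=0$, it gives $w'=-(1-\theta)\eta<C$. For the lower bound, (21) and (22) yield

$$-w'\le(1-\theta)\eta+\gamma z_0.$$

If $\eta\le0$, the right-hand side is at most $\gamma C<C$. If $\eta\in[0,C]$, it is at most $(1-\theta)\eta+\gamma(C-2\theta\eta)$, which is affine in $\eta$. At $\eta=0$ this equals $\gamma C<C$. At $\eta=C$ it equals

$$C\Big(1-\theta+\theta\,\frac{\bar v-2r}{\mu}\Big)<C,$$

by (20). This proves (19) for $z_0\ge0$.

For $z_0\le0$, reverse the signs of $w,s,\eta,z,u$ and keep the numbers $\kappa,\gamma,\mu$. Relations (9), (20), (21), the first identity in (14) and the equation for $z$ are unchanged, so the same argument applies.

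Now take $C=N(\chi)$. Then (19) gives $N(P(\chi))\le C$. By (9), the next step starts with $|z|\le\lambda|s'|+(1-\lambda)|w'|<C$. A second application of (19) gives $N(P^2(\chi))<C$.

Near $\chi^*$ the input does not saturate, so $P$ is smooth. To first order, $s'=\sigma z_0$ and $\hat z=\nu z_0$, where $\sigma=e^{-(k-1)T}\in(0,1]$ and, by (22), $0<2\nu\le1+\sigma$. From (9) and the difference of the identities in (13), the Jacobian in the coordinates $(\eta,s)$ is

$$J=\begin{bmatrix}\lambda-2\theta\nu(1-\lambda)&\nu(1-\lambda)\\-2\theta\sigma&\sigma\end{bmatrix}.$$

We have $\det J=\lambda\sigma\in(0,1)$, and

$$
\begin{aligned}
1-\operatorname{tr}J+\det J&=(1-\lambda)(1-\sigma+2\theta\nu)>0,\\
1+\operatorname{tr}J+\det J&=(1+\lambda)(1+\sigma)-2\theta\nu(1-\lambda)>0.
\end{aligned}
$$

By Jury's criterion, both eigenvalues lie in the open unit disk. $\square$

**Proof of Theorem 1:** Item (ii) implies (iii), and (iii) implies (i) by Proposition 1.

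Assume (i). By Proposition 3, $\chi^*$ is stable for $P$ and the compact set $\Omega_0$ is forward invariant. Along an orbit in $\Omega_0$, $N$ decreases to a limit. Every limit point $\chi$ of the orbit satisfies $N(P^2(\chi))=N(\chi)$, so it equals $\chi^*$.

The basin of $\chi^*$ is therefore an open set containing $\Omega_0$. By compactness, it contains $\Omega_\delta$ for some $\delta>0$. By Proposition 2, every orbit visits $\Omega_\delta$. So $\chi^*$ is globally asymptotically stable on $\Sigma$.

A flow from a point of $\mathcal A$ follows $\mathcal A$ and meets $x_p=r$ transversally within time $T$. By continuous dependence, a flow starting near $\mathcal A$ stays near $\mathcal A$ and jumps to a point near $\chi^*$. Stability of $\chi^*$ thus implies stability of $\mathcal A$, and convergence to $\chi^*$ implies convergence to $\mathcal A$. By Lemma 1(ii), every maximal solution from $\mathcal W\times\mathbb R$ jumps to a point of $\Sigma$. This proves (ii).

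Finally, a solution with two jumps visits $\mathcal W\times\mathbb R$ by Lemma 1(i), so it is complete and converges. Conversely, a complete solution converging to $\mathcal A$ has a bounded timer, so it jumps infinitely often. $\square$

## 5 Timing margin of nearby gains

Condition (i) of Theorem 1 contains an equality, so it matters how much is lost when it holds only approximately. Fix $k>1$ and a compact set $\mathcal K\subset\mathcal W$ containing the nominal orbit. For the gain

$$K_\beta:=\big[\,k+\beta\quad (k-\beta)/\omega\,\big],$$

define the *timing margin* $M(\beta)$ as the supremum of the $L\ge0$ such that every maximal solution from $\mathcal K\times[-L,L]$ is complete and converges to $\mathcal A$.

**Theorem 2.** *Let $0<\bar u\le r$ and $\bar v>\omega r$, and fix $k>1$ and $\mathcal K$ as above. There are $\beta_0,c>0$ such that, for $0<|\beta|\le\beta_0$, the set $\mathcal A$ is asymptotically stable and*

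$$\Big|M(\beta)-\frac1\omega\ln\frac1{|\beta|}\Big|\le c.$$

**Proof:** The upper bound on $M$ follows from Proposition 1(i). We prove the lower bound. Below, $c$ denotes positive constants that are independent of $\beta$ and $L$ and may change from line to line.

*A fixed compact set is attracted.* Fix $\delta\in(0,a)$. For $\beta=0$, each step lies in the relatively open set $\mathcal W$ and meets $|x_p|=r$ only at its endpoints, transversally. So the step map $P_\beta$ is defined and jointly continuous in $(\chi,\beta)$ near $\Sigma\times\{0\}$. It is smooth near $(\chi^*,0)$, and $P_\beta(\chi^*)=\chi^*$.

By Proposition 3, there are a norm and an open ball around $\chi^*$ on which $P_\beta$ is a contraction for all small $\beta$. Asymptotic stability of $\mathcal A$ follows as in Theorem 1. Each point of $\Omega_\delta$ enters this ball after finitely many iterations of $P_0$. By continuity and compactness, all $P_\beta$-orbits from $\Omega_\delta$ are defined and converge to $\chi^*$ for small $\beta$.

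*The first flow.* By (5) and (6), a flow starting from $(x,\tau_0)$ is guarded if

$$|\beta|\,\big(be^{-\tau_0}+|q(0)|+\bar u\big)\le(k-1)\bar u.\tag{23}$$

This holds on $\mathcal K\times[-L,L]$ when $|\beta|e^L$ is small enough. Let $d$ be the duration of this first flow, and let $(v_1,\tau_1)$ be the state after the jump.

By (6), $p(d)=q(d)+2r$ is bounded. On $\mathcal K$, both $p+\bar u$ and $q+\bar u$ are bounded away from zero. So (6) and (7) give

$$d\le\max\{-\tau_0,0\}+c,\qquad e^{-d}/c\le v_1-r+\bar u\le c.$$

Since $G(v_1)\in[r+\bar u,c]$, equations (10) and (11) give $S(v_1)\le D(v_1)+c\le d+c$. Therefore

$$V(v_1,\tau_1)\le d+|\tau_0+d|+c=\max\{\tau_0+2d,\,-\tau_0\}+c\le L+c_4,$$

where $c_4$ is independent of $\beta$ and $L$.

*The following steps.* By (12), every state of $\Sigma$ with $V\le L+c_4$ satisfies
$$be^{-\tau}+(v+r)+\bar u\le ce^L.$$
Hence there is $c_5>0$ such that, if $|\beta|e^L\le c_5$, condition (23) holds for the first flow and for every step starting in $\{V\le L+c_4\}$.

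Suppose that $|\beta|e^L\le c_5$ and that no state after a jump lies in $\Omega_\delta$. By induction, using Lemma 1(ii) and the first claim of Proposition 2, the solution consists of infinitely many guarded steps, all with $V\le L+c_4$. This contradicts the second claim of Proposition 2. So the solution reaches $\Omega_\delta$ and converges. We conclude that $M(\beta)\ge\ln(c_5/|\beta|)$. $\square$

## 6 Numerical example

The example in [1] has center of mass height $0.58$ m, so that $\omega\approx4.11$ rad/s. Its other parameters are $r=0.15$ m, $T=1.2$ s and $\bar u=0.075$ m, and the reported gain is $K=[198.3\ \ 42.2]$. Computing $\bar v$ from $r$ and $T$, we find

$$a<0.0022,\qquad b>0.3,\qquad e^{\omega T/2}>11.7,\qquad k<186,\qquad \beta>12.3.$$

Start exactly on the nominal orbit, at $x=(-r,\bar v)$, but half a step early, with $\tau=-T/2$. This timer value lies in the range allowed in [1]. Under $u\equiv\bar u$, the capture point $p=\bar u-(\bar u-a)e^{\omega t}$ reaches $-\bar u$ while $e^{\omega t}<2.1$, with no jump. Until then, $z\ge-\bar u-a$ and $q\le b$. So (5) gives

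$$K\varepsilon\ge-186\cdot0.0772+12.3\cdot0.3\,\Big(\frac{11.7}{2.1}-1\Big)>2>\bar u.$$

The closed loop therefore does apply $u=\bar u$. The capture point crosses the heel within $0.2$ s, after which no admissible input prevents a backward fall. This is consistent with the local result of [1].

Now keep $k_1=198.3$ and raise $k_2$ from $42.2$ to $k_1/\omega\approx48.2$. By Theorem 1, the robot recovers from this initial condition and from every other one in $\mathcal W\times\mathbb R$. The much smaller gain $[1\ \ 1/\omega]$ has the same guarantee.

## 7 Conclusions

For the position-triggered LIPM with non-overlapping footprints, the saturated linear gains that recover from all of $\mathcal W\times\mathbb R$ form the half-line $k_1=\omega k_2\ge1$. On this half-line, one closed-loop pole of the unsaturated flow equals $-\omega$, so any design that demands faster decay of the whole error along flows excludes it. Near its points with $k_1>1$, the timing margin is logarithmic in the gain mismatch.

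The results concern the longitudinal reduced model, which places no lower bound on the step duration. Extensions to limited swing-leg speed, overlapping footprints and lateral motion remain open.

## A Proof of Lemma 2

(i) Consider the classical orbital energy of the LIPM about the heel,
$$h_+:=x_v^2-(x_p+\bar u)^2=(p+\bar u)(q-\bar u),\qquad \dot h_+=-2x_v(u+\bar u).$$
Under $u\equiv-\bar u$, $h_+$ is constant and $p+\bar u$ is multiplied by $e^t$. From any $v>r-\bar u$, this input therefore produces a step with $v'=G(v)$ and $d=D(v)$.

The time reversal of Section 2.2 turns a step from $v$ to $v'$ into a step from $v'$ to $v$ of the same duration, with the sign of the input changed. This gives the statement for $u\equiv\bar u$. It also shows that, from any $v>r+\bar u$, the input $u\equiv\bar u$ produces a step of duration $D(G^{-1}(v))$.

(ii) Along any step,
$$x_p(t)=-r\cosh t+v\sinh t-\int_0^t\sinh(t-t_1)\,u(t_1)\,dt_1.$$
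So $x_p(t)$ lies between the responses to $u\equiv\bar u$ and $u\equiv-\bar u$. A step ends the first time that $x_p=r$. Hence $d\ge D(v)$, and $d\le D(G^{-1}(v))$ if $v>r+\bar u$. Applying this to the reversed step proves (ii).

(iii) In $\mathcal W$, the inequality $h_+>0$ implies $q>\bar u$, and hence $2x_v=p+q>0$. So $h_+$ is nonincreasing wherever it is positive. Its initial value $v^2-(r-\bar u)^2$ is positive by (2), and is therefore never exceeded. Evaluating at the end of the step gives $v'\le G(v)$. By reversal, $v\le G(v')$ as well.

If $v'\in[v_-,v_+]$, then $S(v')=0$ and the claim holds.

If $v'<v_-$, then $v\le G(v')<v_+$, so $S(v)\ge S(G(v'))$. By (11) and (ii),
$$S(v')-S(v)\le D(v')-T\le d-T.$$

If $v'>v_+$, then $v\ge G^{-1}(v')>v_-$, so $S(v)\ge S(G^{-1}(v'))$. In the same way,
$$S(v')-S(v)\le T-D(G^{-1}(v'))\le T-d.\qquad\square$$

## B Proof of Lemma 3

Let $\rho_0=ae^\tau$. By (4), $\frac{d}{dt}(e^tx_p)=\rho_0e^{2t}+e^tz$. Integrating over the step gives
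$$r(e^d+1)=\tfrac12\rho_0(e^{2d}-1)+\hat z\,(e^d-1).$$
Dividing by $e^d-1$, we obtain $\mu=\frac12\rho_0(e^d+1)+\hat z$. Since $e^d=(1+\gamma)/(1-\gamma)$, it follows that
$$\rho_0=(1-\gamma)(\mu-\hat z),\qquad \rho_0e^d=(1+\gamma)(\mu-\hat z).$$
By (8), $(1-\theta)\eta=a-\rho_0$ and $(1+\theta)\eta'=b-\rho_0e^d$. Together with $\gamma\mu=r$, this proves (13).

Using $\gamma-\theta=\theta(\bar v-\mu)/\mu$, we can rewrite (13) as

$$(1-\theta)(\eta-\hat z)=(\bar v-\mu)\Big(1-\frac{\theta\hat z}\mu\Big),\qquad (1+\theta)(\eta'-\hat z)=(\bar v-\mu)\Big(1+\frac{\theta\hat z}\mu\Big).$$

If $|\hat z|\le\bar u$, then $|\hat z|\le r<\mu$. So (14) holds with

$$\kappa_1=\frac{1+\theta\hat z/\mu}{1+\theta}\in(0,1),\qquad \kappa=\kappa_1\,\frac{1-\theta}{1-\theta\hat z/\mu}\in(0,1).\qquad\square$$
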